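\documentclass[preprint,12pt,3p]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\XU}{\mathbb{XU}}
\newcommand{\IN}{\mathcal{N}_{IN}}
\newcommand{\OUT}{\mathcal{N}_{OUT}}
\newenvironment{prf}{\par\noindent\textbf{Proof:}\ }{\hfill$\square$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{A Simple Convergence Proof for the Hierarchical Decentralized Reference Governor with Polytopic Sets and Small Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a simple proof of the convergence theorem of Aghaei, Daeichian and Puig for their decentralized reference governor for cascade systems. As in that theorem, the set points are constant and the local optimization problems are assumed to remain feasible. The limit is identified by differentiating the cost with respect to the last planned move. The constraints hold for all disturbances in the prescribed sets. When the design sets are polytopes and the disturbances are zero, vanishing or eventually small enough, each governed reference converges to the nearest admissible set point, and so does each output, up to its response to the disturbances. The original hypotheses on the terminal weight and on the convergence of the inlet neighbors are not needed. Non-polytopic convex steady-state sets are covered when the shifted plans are feasible, which is the premise of the original proof. A second order example shows that convergence is false without a restriction on the size of the disturbances.
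\end{abstract}
\end{frontmatter}

\section{Introduction}
A Reference Governor (RG) enforces constraints on an already stabilized plant by altering its set point; see the survey \cite{survey}. Building on the predictive governor of \cite{ASFS}, Aghaei, Daeichian and Puig \cite{ADP} designed a decentralized RG with dynamic constraint tightening for cascade systems. At each time step the subsystems, taken in order, plan $N$ moves of their references and apply the first one. The main result, \cite[Theorem 3.2]{ADP}, assumes that the local problems stay feasible and that the inlet neighbors of a subsystem have converged. It asserts that the constraints hold robustly and that the output tends to the nearest admissible set point. Three points about the existing proofs are relevant here:
\begin{itemize}
\item The proof in \cite{ADP} shows that the optimal cost decreases, and then treats the limit as an exact steady state. A wrong limit is excluded by constructing an interpolated competitor, expanding its cost and using a lower bound on the terminal weight. Comparison with an interpolated reference is also the usual device in predictive control for tracking \cite{Limon}. A concise version is \cite[Lemma 2 and Theorem 1]{Kohler}, where two constants are tuned to reach a contradiction.
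\item For command governors \cite{BCM,GO}, a projection inequality shows that successive decisions differ less and less. A short account is given in \cite[Section III]{GK}. That inequality is borrowed below.
\item These arguments start from the feasibility of the previous solution, shifted by one step. In \cite{ADP} this is taken from the proof of the recursive feasibility theorem, \cite[Theorem 3.1]{ADP}. However, both disturbances and revised upstream plans displace the predicted terminal state, and that theorem can fail (Section \ref{s:case}). It is not used here.
\end{itemize}

For constant set points and local problems that remain feasible, this paper contributes the following:
\begin{itemize}
\item The convergence argument is reduced to two inequalities (Lemma \ref{L:last}). The last planned move enters only the terminal constraint, which near rest just asks that the final reference be admissible. One derivative in this move bounds the distance to the optimal set point. No limit has to be assumed, no competitor's cost is expanded, and the terminal weight is any positive definite matrix.
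\item For polytopic design sets and eventually small disturbances, the shifted plans are proved to be eventually feasible (Theorem \ref{T1}). The same lemma, read backwards in time, does the work, together with a passage to limiting trajectories in the manner of LaSalle \cite{LaSalle}. Convergence then follows with no hypothesis on the inlet neighbors (Theorem \ref{T2}).
\end{itemize}
The result is narrower than a literal reading of \cite{ADP} in two respects. First, convergence is not claimed for all disturbances in the prescribed sets, because that claim is false. Second, if the steady-state sets are convex but not polytopes, feasibility of the shifted plans remains a hypothesis. It is verified when the disturbance is absent and the preceding subsystems have settled.

Section \ref{s:problem} describes the system and the governor. Section \ref{s:proof} contains the proofs, Section \ref{s:case} the counterexample, and Section \ref{s:concl} the conclusions.

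\textbf{Notations:} $|\cdot|$ is the Euclidean norm and $\mathfrak{B}_\epsilon$ is its closed ball of radius $\epsilon$ about the origin. We write $\|x\|_Q^2=x^TQx$, and $\|d\|_R^2=\sum_l\|d_l\|_R^2$ for a finite sequence $d$. For sets, $A\oplus B=\{a+b: a\in A,\ b\in B\}$ and $A\ominus B=\{x: x+B\subseteq A\}$. The indices $i$ and $ii$ are dropped when the subsystem is fixed.

\section{Problem Statement}\label{s:problem}
The system and the governor in this section are those of \cite{ADP}, in shorter notation.

\subsection{Problem Definition and Assumptions}
For $i=1,\dots,M$, the locally controlled subsystems are
\begin{equation}\label{e:sys}
z^i(k+1)=\Phi_{ii}z^i(k)+\sum_{j\in\IN^i}\Phi_{ij}z^j(k)+\Gamma_{ii}\big(y_r^i+\alpha^i(k)\big)+\Omega_{ii}w^i(k),\qquad y^i=\Upsilon_{ii}z^i .
\end{equation}
Here $\IN^i=\{j<i:\Phi_{ij}\ne0\}$ and $\OUT^i=\{m>i:\Phi_{mi}\ne0\}$ are the inlet and outlet neighbor sets. The set point $y_r^i$ is constant, $\alpha^i$ is the correction chosen by the governor, and $w^i(k)\in\mathbb{W}^i$. The vector $H_{ii}z^i=(x^i,u^i)$ of plant states and inputs must lie in $\mathbb{X}^i\times\mathbb{U}^i$, and $y^i$ is a linear function of $x^i$. The sets $\mathbb{X}^i$, $\mathbb{U}^i$, $\mathbb{W}^i$ are compact and contain the origin.

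\begin{assumption}\label{A1}
For every $i$, the state $z^i$ is measured, $\Phi_{ii}$ is Schur, $(\Phi_{ii},H_{ii})$ is observable, and
$$\Upsilon_{ii}(I-\Phi_{ii})^{-1}\Gamma_{ii}=I,\qquad \Upsilon_{ii}(I-\Phi_{ii})^{-1}\Phi_{ij}=0\quad(j\in\IN^i).$$
\end{assumption}
This assumption is in force throughout. It consists of \cite[Assumption 2.1]{ADP} and a consequence of the observability condition in \cite[Section 3.2]{ADP}. Put $G=(I-\Phi)^{-1}\Gamma$.

\subsection{Tightened and Output Admissible Sets}
Let $e^i(k)$ be the response of the cascade \eqref{e:sys} to the disturbances alone, with zero initial state and zero references. It stays in a robust invariant set $\mathbb{F}^i_\infty$, and $\XU_\infty=(\mathbb{X}\times\mathbb{U})\ominus H\mathbb{F}_\infty$. The transient sets $\XU(l)$ are tightened one step at a time. We use only that all these constraint sets are polytopes and that
\begin{equation}\label{e:nest}
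\XU_\infty\subseteq\XU(l+1)\subseteq\XU(l)\subseteq(\mathbb{X}\times\mathbb{U})\ominus H\Omega\mathbb{W}\qquad(l\ge1).
\end{equation}

The terminal sets $\mathbb{O}^i$, and their projections $\mathbb{O}^i_z$ on the state, are defined recursively in $i$. Let $\mathbb{W}_z^i=\bigoplus_{j\in\IN^i}\Phi_{ij}\mathbb{O}_z^j$, an empty sum being $\{0\}$, and
\begin{equation}\label{e:Y}
\mathbb{Y}(0)=\XU_\infty,\qquad \mathbb{Y}(t+1)=\mathbb{Y}(t)\ominus H\Phi^t\mathbb{W}_z .
\end{equation}
The designer chooses $\epsilon>0$ and a compact convex \emph{steady-state set} $\mathbb{Y}_\epsilon$, containing the origin, such that $\mathbb{Y}_\epsilon\oplus\mathfrak{B}_\epsilon\subseteq\mathbb{Y}(t)$ for all $t$. The largest such set is a polytope, since all the $\mathbb{Y}(t)$ are described by the facet normals of $\XU_\infty$. Finally,
\begin{equation}\label{e:O}
\mathbb{O}=\big\{(z,g):\ HGg\in\mathbb{Y}_\epsilon,\ \ HGg+H\Phi^t(z-Gg)\in\mathbb{Y}(t)\ \ \forall t\ge0\big\}.
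\end{equation}
Taking $t=0$ shows that $H\mathbb{O}_z\subseteq\XU_\infty$.

\subsection{Receding Horizon Optimization Problem}
At time $k$ the subsystems solve their Receding Horizon Optimization Problems (RHOPs) in the order $1,\dots,M$. A \emph{plan} $d=(d_0,\dots,d_{N-1})$ of subsystem $i$ generates the predictions
\begin{align*}
\hat\alpha_l&=\alpha(k-1)+d_0+\dots+d_l, & a&=\hat\alpha_{N-1},\\
\hat\varepsilon_{l+1}&=\Phi\hat\varepsilon_l+\Gamma d_l, & \hat\varepsilon_0&=\varepsilon(k),\\
\hat z_{l+1}&=\Phi\hat z_l+\textstyle\sum_{j\in\IN^i}\Phi_{ij}\hat z_l^j(k)+\Gamma(y_r+\hat\alpha_l), & \hat z_0&=z(k).
\end{align*}
An argument $(k)$ on a plan or a prediction denotes its optimal value at time $k$. Define the shift and the revision of a plan by
$$Sd=(d_1,\dots,d_{N-1},0),\qquad \Delta(k)=d(k)-Sd(k-1).$$
The data at time $-1$ belong to the initial condition. Revisions propagate according to
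$$\hat\sigma^m_{l+1}=\Phi_{mm}\hat\sigma^m_l+\sum_{j\in\IN^m}\Phi_{mj}\hat\sigma^j_l+\Gamma_{mm}\Delta^m_l,\qquad\hat\sigma_0^m=0 .$$
In the $i$-th RHOP, $\Delta^m=\Delta^m(k)$ for $m<i$, $\Delta^i=d-Sd^i(k-1)$, and $\Delta^m=0$ for $m>i$. This problem minimizes
$$J_k(d)=\|\hat\varepsilon_N\|_P^2+\|a\|_{P_\alpha}^2+\sum_{l=0}^{N-1}\big(\|\hat\varepsilon_l\|_Q^2+\|d_l\|_R^2\big)$$
subject to
\begin{subequations}\label{e:con}
\begin{align}
&H\hat z_l\in\XU(l), && 1\le l\le N-1,\label{e:a}\\
&H_{mm}\big(\hat z^m_{l+1}(k-1)+\hat\sigma_l^m\big)\in\XU^m(l+1), && m\in\OUT^i,\ 1\le l\le N-2,\label{e:b}\\
&\textstyle\sum_{j\in\IN^m}\Phi_{mj}\big(\hat z^j_N(k-1)+\hat\sigma^j_{N-1}\big)\in\mathbb{W}_z^m, && m\in\OUT^i,\label{e:c}\\
&(\hat z_N,\,y_r+a)\in\mathbb{O}.\label{e:d}
\end{align}
\end{subequations}
The weights $Q$, $R$, $P_\alpha$ are positive definite and $\Phi^TP\Phi-P=-Q$. The further condition $P_\alpha>\Gamma^TP\Gamma+R$ of \cite{ADP} is not imposed. The optimal value is $J^*(k)$, and the governor sets
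$$\alpha(k)=\alpha(k-1)+d_0(k),\qquad\varepsilon(k+1)=\Phi\varepsilon(k)+\Gamma d_0(k).$$

Two features of this problem drive the proof. The last move $d_{N-1}$ does not occur in \eqref{e:a}--\eqref{e:c}. Also $S^N=0$, so a plan is a sum of shifts of its last $N$ revisions:
\begin{equation}\label{e:nil}
d(k)=\sum_{s=0}^{N-1}S^s\Delta(k-s).
\end{equation}

\subsection{Convergence Objective}
The admissible corrections and the best of them are
$$\mathbb{A}=\{a: HG(y_r+a)\in\mathbb{Y}_\epsilon\},\qquad \alpha_{ad}=\mathop{\mathrm{argmin}}_{a\in\mathbb{A}}\|a\|^2_{P_\alpha}.$$
The set $\mathbb{A}$ is nonempty, closed and convex. It is bounded because $g=\Upsilon Gg$ is a linear function of $HGg$. By \eqref{e:d}, $a(k)\in\mathbb{A}$. The equilibria are defined recursively in $i$ by
$$v^i=\sum_{j\in\IN^i}\Phi_{ij}z_\star^j,\qquad \bar z^i(a)=(I-\Phi_{ii})^{-1}\big(\Gamma_{ii}(y^i_r+a)+v^i\big),\qquad z_\star^i=\bar z^i(\alpha^i_{ad}).$$
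Assumption \ref{A1} gives $\Upsilon z_\star=y_r+\alpha_{ad}$. Write
$$X^i(k)=\big(\alpha^i(k),\varepsilon^i(k),d^i(k),\hat z^i_0(k),\dots,\hat z^i_N(k)\big),\qquad X^i_\star=(\alpha^i_{ad},0,0,z^i_\star,\dots,z^i_\star),$$
and let $X$ and $X_\star$ collect these vectors over all subsystems.

\begin{definition}[Run]
A \emph{run} is a closed-loop trajectory, for $k\ge0$, along which all $M$ problems are feasible at every time step. A \emph{complete run} is such a trajectory that is defined for all $k\in\mathbb{Z}$ and on which $X$ is bounded.
\end{definition}

\section{Proposed Proof}\label{s:proof}
Constants in this section may depend on the system, the design and the set points, but never on the run.

\subsection{The Terminal Set}
The following properties of output admissible sets are classical \cite{GT,KG}. Their proofs are included for completeness.

\begin{lemma}\label{L:O}
For each subsystem:
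\begin{enumerate}
\item If $(z,g)\in\mathbb{O}$ and $v'\in\mathbb{W}_z$, then $(\Phi z+\Gamma g+v',g)\in\mathbb{O}$.
\item We have $v\in\mathbb{W}_z$, and there is $\rho>0$ such that $(z,y_r+a)\in\mathbb{O}$ whenever $a\in\mathbb{A}$ and $|z-\bar z(a)|\le\rho$.
\item The set $\mathbb{O}$ is compact and convex. It is a polytope if $\mathbb{Y}_\epsilon$ is one.
\end{enumerate}
\end{lemma}
\begin{prf}
1. Add $H\Phi^tv'$ to the vector in condition $t+1$ of \eqref{e:O}. By \eqref{e:Y}, this gives condition $t$ for the new pair.

2. By induction on $i$ we have $z_\star^j\in\mathbb{O}_z^j$ for $j<i$, so $v\in\mathbb{W}_z$. Choose $\rho$ such that $|H\Phi^tb|\le\epsilon$ for all $t\ge0$ and $|b|\le\rho$. With $g=y_r+a$ and $b=z-\bar z(a)$,
$$HGg+H\Phi^t(z-Gg)=c+\sum_{s\ge t}H\Phi^sv,\qquad c=HGg+H\Phi^tb .$$
The point $c$ lies in every $\mathbb{Y}(T)$, so $c+\sum_{s=t}^{T-1}H\Phi^sv\in\mathbb{Y}(t)$ by \eqref{e:Y}. Since $\mathbb{Y}(t)$ is closed, we may let $T\to\infty$.

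3. The conditions in \eqref{e:O} are closed and convex. The first one bounds $g$, and by observability finitely many others bound $z$. On the resulting bounded set, $|H\Phi^t(z-Gg)|\le\epsilon$ for all large $t$. The conditions with large $t$ are therefore redundant.
\end{prf}

\subsection{The Shifted Plan and the Last Move}
Say that \emph{the shift of subsystem $i$ is feasible at time $k$} if $d=Sd^i(k-1)$ satisfies \eqref{e:con}. This plan has $a=a^i(k-1)$.

\begin{lemma}\label{L:shift}
Along a run or a complete run, suppose that $w^i(k-1)=0$ and that $X^j(k-1)=X^j(k)=X^j_\star$ for all $j<i$. Then the shift of subsystem $i$ is feasible at time $k$.
\end{lemma}
\begin{prf}
The shifted plan gives $\hat\sigma=0$, $\hat z_l=\hat z_{l+1}(k-1)$ for $l<N$, and $\hat z_N=\Phi\hat z_N(k-1)+\Gamma(y_r+a)+v$. Thus \eqref{e:a} follows from \eqref{e:nest} and from \eqref{e:a}, \eqref{e:d} at time $k-1$. Condition \eqref{e:b} is part of \eqref{e:a} for subsystem $m$ at time $k-1$. Condition \eqref{e:c} holds because $\hat z^j_N(k-1)\in\mathbb{O}^j_z$ for all $j$, and \eqref{e:d} holds by Lemma \ref{L:O}.
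\end{prf}

The next lemma is the convergence argument.

\begin{lemma}[Last move]\label{L:last}
There is $\eta>0$ with the following property. Let $k\to+\infty$ along a run, or $k\to-\infty$ along a complete run. Suppose that, eventually in that direction, the shift of subsystem $i$ is feasible and
$$|w^i(k)|\le\eta,\qquad|\hat z^j_l(k)-z_\star^j|\le\eta\quad(j\in\IN^i,\ 0\le l<N).$$
Then $\varepsilon^i(k)\to0$, $d^i(k)\to0$ and $\alpha^i(k)\to\alpha^i_{ad}$.
\end{lemma}
\begin{prf}
\textit{i) The plan comes to rest.} By the Lyapunov equation,
$$J_k\big(Sd(k-1)\big)=J^*(k-1)-\|\varepsilon(k-1)\|_Q^2-\|d_0(k-1)\|_R^2 .$$
The quadratic part of $J_k$ is at least $\|\cdot\|_R^2$, and $d(k)$ minimizes $J_k$ on a convex set that contains $Sd(k-1)$. Hence the left side is at least $J^*(k)+\|\Delta(k)\|_R^2$, and
\begin{equation}\label{e:one}
\|\varepsilon(k-1)\|_Q^2+\|\Delta(k)\|_R^2\le J^*(k-1)-J^*(k).
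\end{equation}
In the direction considered, $J^*$ is eventually monotone and bounded, so the right side tends to zero. Thus $\varepsilon(k)\to0$, and $d(k)\to0$ by \eqref{e:nil}.

\textit{ii) It rests at $\alpha_{ad}$.} The error $\zeta(k)=z(k)-\bar z(\alpha(k))$ satisfies
$$\zeta(k+1)=\Phi\zeta(k)-Gd_0(k+1)+O(\eta),$$
and its predictions satisfy the same recursion with the planned moves. Since $\Phi$ is Schur, and $\zeta$ is bounded on a complete run, we get $\limsup|\hat z_N(k)-\bar z(a(k))|\le C\eta$ for a constant $C$. Fix $\eta$ with $C\eta<\rho$.

By Lemma \ref{L:O} and the convexity of $\mathbb{A}$, the last move can then eventually be varied a little in the direction $\alpha_{ad}-a(k)$ without violating \eqref{e:d}. No other constraint involves that move. So the derivative of $J_k$ in this direction is nonnegative:
$$\big(P_\alpha a(k)+p(k)\big)^T\big(\alpha_{ad}-a(k)\big)\ge0,\qquad p(k)=\Gamma^TP\hat\varepsilon_N(k)+Rd_{N-1}(k).$$
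Adding the optimality condition $\alpha_{ad}^TP_\alpha(a(k)-\alpha_{ad})\ge0$ of $\alpha_{ad}$ gives
\begin{equation}\label{e:two}
\|a(k)-\alpha_{ad}\|_{P_\alpha}^2\le|p(k)|\,|a(k)-\alpha_{ad}| .
\end{equation}
By i), $p(k)\to0$ and $a(k)-\alpha(k)\to0$. Therefore $\alpha(k)\to\alpha_{ad}$.
\end{prf}

\begin{remark}
Suppose that $w^i=0$ and that the subsystems $j<i$ have settled at $X^j_\star$. Lemmas \ref{L:shift} and \ref{L:last} then already give $\alpha^i\to\alpha^i_{ad}$, and so $y^i\to y_r^i+\alpha^i_{ad}$, for arbitrary compact convex steady-state sets. What follows deals with disturbances and with upstream subsystems that converge only asymptotically.
\end{remark}

\subsection{Properties of the Governor}
Here $w=(w^1,\dots,w^M)$ denotes the disturbance of the whole cascade.

\begin{theorem}[Eventual feasibility of the shift]\label{T1}
Let all the $\mathbb{Y}^i_\epsilon$ be polytopes. There is $\bar w>0$ such that, along every run with $\limsup_{k\to\infty}|w(k)|\le\bar w$, the shifts of all subsystems are feasible for all large $k$.
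\end{theorem}
\begin{prf}
\textit{i) It suffices that the run stays near $X_\star$.} If $z$ is near $z_\star^j$ and $a\in\mathbb{A}^j$ is near $\alpha^j_{ad}$, Lemma \ref{L:O} gives $(z,y_r^j+a)\in\mathbb{O}^j$, hence $z\in\mathbb{O}^j_z$ and $H_{jj}z\in\XU^j_\infty$. For a shifted plan, $a$ is admissible. Moreover, $a$ and all the state vectors in \eqref{e:con} are affine in $(X(k-1),X(k))$ and take their equilibrium values at $(X_\star,X_\star)$. So there is $\delta>0$ such that all shifts are feasible at time $k$ when $X(k-1)$ and $X(k)$ are within $\delta$ of $X_\star$.

\textit{ii) A complete run with $w=0$ equals $X_\star$.} Suppose that $X^j\equiv X^j_\star$ for $j<i$. By Lemma \ref{L:shift}, the shift of subsystem $i$ is always feasible, so $J^*$ is nonincreasing by \eqref{e:one}. By Lemma \ref{L:last}, $J^*(k)\to\|\alpha_{ad}\|^2_{P_\alpha}$ as $k\to-\infty$. Thus, for all $k$,
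$$\|a(k)\|_{P_\alpha}^2+\|\varepsilon(k)\|^2_Q+\|d(k)\|_R^2\le J^*(k)\le\|\alpha_{ad}\|^2_{P_\alpha}.$$
As $a(k)\in\mathbb{A}$, this forces $\varepsilon=0$, $d=0$ and $\alpha=a=\alpha_{ad}$. Then $z-z_\star$ is a bounded solution of $\zeta(k+1)=\Phi\zeta(k)$ on $\mathbb{Z}$, so it vanishes. Hence $X^i\equiv X^i_\star$.

\textit{iii) There is $B$ such that $\limsup|X(k)|\le B$ on every run.} Use induction on $i$, with ``bounded'' meant in this uniform asymptotic sense. Continue the predictions beyond $l=N$ with zero moves and no coupling term. By \eqref{e:a} and \eqref{e:d}, $H\hat z_l(k)$ is bounded for each $l\ge1$, and so is $\Upsilon\hat z_l(k)$. By linearity,
$$\Upsilon\hat z_l(k)-\Upsilon\hat z_{l+1}(k-1)=L_l\Delta(k)+\text{bounded terms}.$$
Here $L_l\Delta$ is the output at step $l$ of $(\Phi,\Gamma,\Upsilon)$, started at zero and driven by the partial sums of $\Delta$. The other terms come from $w^i(k-1)$ and the upstream predictions. The transfer matrix $\Upsilon(sI-\Phi)^{-1}\Gamma$ equals $I$ at $s=1$, so it is invertible as a rational matrix. Hence the maps $L_l$, and therefore finitely many of them, have trivial common kernel. So $\Delta(k)$ is bounded, and by \eqref{e:nil} so is $d(k)$. Since $a(k)\in\mathbb{A}$ and $\Phi$ is Schur, the rest of $X^i(k)$ is bounded too.

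\textit{iv) Passage to the limit.} If no $\bar w$ works, i) provides runs $X_n$ with $\limsup|w_n(k)|\le1/n$ and $|X_n(k)-X_\star|\ge\delta$ at arbitrarily late times. Choose such a time $k_n\ge n$ so late that $|w_n(k)|\le2/n$ and $|X_n(k)|\le B+1$ for $k\ge k_n-n$. A subsequence of the translates $X_n(k_n+\cdot)$ converges pointwise on $\mathbb{Z}$. The limit is bounded, obeys the dynamics with $w=0$, and differs from $X_\star$ at time $0$.

Its plans are also optimal. By Lemma \ref{L:O}, \eqref{e:con} is a finite system $Ad\le b$ with a fixed matrix $A$, and both $b$ and $\nabla J_k(d(k))$ are affine in $(X(k-1),X(k))$. A feasible plan is optimal exactly when the negative gradient lies in the cone generated by the active rows of $A$ (the Karush--Kuhn--Tucker condition). For each subsystem and time, pass to a further subsequence on which the active rows are the same. They remain active in the limit and their cone is closed, so the condition holds in the limit. The limit is thus a complete run with $w=0$, which contradicts ii).
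\end{prf}

\begin{theorem}[Stability and convergence]\label{T2}
Let Assumption \ref{A1} hold, let the set points be constant, and let the $M$ problems be feasible at all time steps.
\begin{enumerate}
\item For all disturbances $w^i(k)\in\mathbb{W}^i$, we have $(x^i(k),u^i(k))\in\mathbb{X}^i\times\mathbb{U}^i$ for all $i$ and $k\ge1$.
\item Suppose that the $\mathbb{Y}^i_\epsilon$ are polytopes, or else that all shifts are feasible for large $k$. There is $\bar w>0$, independent of the run, such that $\limsup|w(k)|\le\bar w$ implies, for all $i$,
\begin{equation}\label{e:concl}
\varepsilon^i(k)\to0,\qquad\alpha^i(k)\to\alpha^i_{ad},\qquad y^i(k)-\Upsilon_{ii}e^i(k)\to y_r^i+\alpha^i_{ad}.
\end{equation}
In that case $y^i(k)$ approaches the set $y_r^i+\alpha_{ad}^i+\Upsilon_{ii}\mathbb{F}^i_\infty$. It tends to $y_r^i+\alpha^i_{ad}$ itself if $w(k)\to0$, or if $w(k)$ converges and $\Upsilon_{ii}(I-\Phi_{ii})^{-1}\Omega_{ii}=0$, as with integral action.
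\end{enumerate}
\end{theorem}
\begin{prf}
\textit{i) Constraints.} We have $z^i(k+1)=\hat z^i_1(k)+\Omega_{ii}w^i(k)$. Also $H_{ii}\hat z^i_1(k)\in\XU^i(1)$, by \eqref{e:a} if $N\ge2$ and by \eqref{e:d} if $N=1$. Now apply \eqref{e:nest}.

\textit{ii) Convergence.} By Theorem \ref{T1} or by hypothesis, all shifts are eventually feasible. Suppose that $d^j\to0$ and $\alpha^j\to\alpha^j_{ad}$ for $j<i$. The cascade is linear and stable, so $z^j-e^j\to z_\star^j$ for these $j$. Hence $\limsup|\hat z_l^j(k)-z^j_\star|\le C'\bar w$ for a constant $C'$. For small enough $\bar w$, Lemma \ref{L:last} applies to subsystem $i$. By induction its conclusions hold for all $i$, and $z^i-e^i\to z^i_\star$. Multiplying by $\Upsilon_{ii}$ completes \eqref{e:concl}.

Finally, $e^i(k)\in\mathbb{F}^i_\infty$. If $w(k)\to w_\infty$, Assumption \ref{A1} gives $\Upsilon_{ii}e^i(k)\to\Upsilon_{ii}(I-\Phi_{ii})^{-1}\Omega_{ii}w^i_\infty$. This proves the last assertions.
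\end{prf}

\begin{remark}
In the statically tightened variant \cite[Remark 3.5]{ADP}, $\XU(l)=\XU_\infty$ and the governor is fed the state $z_c$ of the undisturbed model. With $z_c(0)=z(0)$ we have $z=z_c+e$. Theorem \ref{T2} applies to $z_c$ with $w=0$, and $Hz_c(k)\in\XU_\infty$ for $k\ge1$. So for that variant the theorem holds without the bound $\bar w$.
\end{remark}

\section{Case study}\label{s:case}
\subsection{Description}
Consider a single first order plant with an integral controller, where $g=y_r+\alpha$:
$$x(k+1)=u(k)+w(k),\qquad u(k+1)=u(k)+\tfrac14\big(g(k)-x(k)\big),\qquad y=x .$$
Here $z=(x,u)$, $H=I$ and $G=(1,1)^T$. The matrix $\Phi$ has the double eigenvalue $1/2$, Assumption \ref{A1} holds, and $\Upsilon(I-\Phi)^{-1}\Omega=0$.

Let $\mathbb{W}=[-\omega,\omega]$, and choose the box $\mathbb{X}\times\mathbb{U}$ so that $\XU_\infty=[-1,1]^2$. Then $\mathbb{Y}(t)=[-1,1]^2$ for all $t$. Take $0<\epsilon<\min(1,\omega)$, $\mathbb{Y}_\epsilon=[-1+\epsilon,1-\epsilon]^2$ and $y_r=1-\epsilon$, so that $\alpha_{ad}=0$. The weights are arbitrary.

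\subsection{Results}
\textit{Convergence can fail along a run.} Let $N=2$. The RHOP is feasible whenever $|u|\le1$. Indeed, the references $x-4u$ and $0$ give $\hat z_1=(u,0)$ and $\hat z_2=(0,-u/4)$. The pair $(\hat z_2,0)$ lies in $\mathbb{O}$, because the entries of $\Phi^t(0,1)^T=2^{-t}(2t,t+1)^T$ lie in $[0,1]$.

Moreover, $u(k+1)$ equals the first component of $\hat z_2(k)$, so $|u(k+1)|\le1$ by \eqref{e:d}. From $z(0)=0$, the RHOP is therefore feasible at all times. But the constant disturbance $w=-\omega$ gives
$$y(k+1)=u(k)-\omega\le1-\omega<y_r+\alpha_{ad}\qquad\text{for all }k .$$
Since $\Upsilon e(k)\to0$, \eqref{e:concl} fails.

\textit{Feasibility can be lost.} Let $N=1$ and $\omega=5$. Start from $z(0)=(y_r,y_r)$, $\alpha(-1)=0$ and $\varepsilon(0)=0$. The zero plan is feasible and has zero cost, so it is optimal. The disturbance $w(0)=-5$ gives $z(1)=(y_r-5,y_r)$. At time $1$, every admissible reference has $g\ge-y_r$, so the second component of $\hat z_1$ is $(3y_r+g+5)/4>1$. Hence \eqref{e:d} cannot be met.

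\subsection{Discussion}
\begin{itemize}
\item The first result shows that the bound $\bar w$ cannot be removed from Theorem \ref{T2}, even for constant disturbances and integral action. The terminal set is built to absorb the couplings, but not the restart of the predictions from a disturbed state.
\item The second result contradicts \cite[Theorem 3.1]{ADP}. Feasibility at all times, which is assumed both in \cite[Theorem 3.2]{ADP} and here, does not follow from initial feasibility.
\end{itemize}

\section{Conclusions}\label{s:concl}
Convergence of the governor of \cite{ADP} rests on two inequalities: \eqref{e:one} brings the plan to rest, and \eqref{e:two} locates the point of rest. For constant set points, polytopic design sets and local problems that remain feasible, they give convergence of the whole cascade under eventually small disturbances. The proof does not compute the threshold $\bar w$. It also leaves open whether Theorem \ref{T1} extends to steady-state sets that are not polytopes.

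\end{document}
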